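\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{setspace,amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{PROPOSITION}
\newtheorem{lemma}{LEMMA}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}[section]

\title{\Large\bf Two Lotteries, One Inequality\\
\large A Short Proof of Optimal Advance Pricing under Loss Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\setlist{noitemsep}
\onehalfspacing
\maketitle
\thispagestyle{empty}

\centerline{\bf ABSTRACT}
\medskip

\noindent
In the two-state advance-purchase game of \citet{lin}, a monopolist faces a loss-averse consumer whose reference is renewed at each stage. Lin's main result is that the optimal spot price equals the high valuation and that the optimal advance price, given by an explicit formula, exceeds the expected valuation. This paper gives a short, self-contained solution of the pricing problem for all parameter values, allowing randomized plans. It confirms both qualitative conclusions. It also determines exactly when Lin's formula holds and corrects it in the remaining cases, where it understates the price. The same calculation yields Lin's second result: under loss aversion in consumption value, a seller who will learn the state strictly prefers to commit to his spot price.

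\clearpage

\section{Introduction}

A concert ticket or a hotel room can usually be bought twice over: early, before the buyer knows how much she will enjoy it, or late, when she does. A risk-neutral buyer never pays more for the early purchase than its expected value. How much more can be charged to a buyer who dislikes falling short of her own expectations?

\citet{lin} studies this question for a consumer with the expectation-based preferences of \citet{kr06,kr09}, with two possible valuations and a reference that is renewed at each stage. His main result (Proposition 2 there) says that the seller should announce a spot price equal to the high valuation and sell in advance above the expected valuation, and it gives a formula for the advance price. His proof, the only earlier one I know of, first derives the consumer's whole demand schedule. It divides the price plane into five regions, finds the credible pure plans in each, checks that one exists, and ranks them. Randomized plans are set aside by an informal argument.

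This paper reaches the optimal prices without the demand schedule. Every decision in the game is a choice between two lotteries, purchasing and not purchasing, and is governed by three utility differences. At the prices that matter to the seller, one inequality shows that the third difference is at most each of the other two. The consumer therefore pre-purchases exactly when those two are non-negative. Both fall with the advance price and rise with the spot price, which settles the seller's problem. I never need to solve for the prices at which waiting is credible, or to analyze $p_1\le p_2$ and $p_1>p_2$ separately, and randomized plans require no additional case.

The argument also shows that Lin's formula needs a correction. It is right, in particular, whenever $(1+\lambda^V)L\le H$, where $L<H$ are the valuations and $\lambda^V$ measures loss aversion in consumption value. For some other parameters it is too low. Proposition~\ref{prop:main} gives the price for all parameters and identifies exactly when the two formulas agree. Lin's qualitative conclusions are unaffected. His result on commitment (Proposition 4 there) follows from the same inequality.

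The model, the two constraints that determine the price, and their economic interpretation are Lin's. The solution concept and the observation that a consumer facing no uncertainty buys as a standard consumer would are due to \citet{kr06}. The linearity of utility in the reference lottery, on which I rely, is a standard feature of their model. \citet{dato} study randomization in that model and show that a mixed plan can be credible, which is why such plans must be accounted for. Related pricing problems include \citet{km}, on advance selling to loss-averse consumers, and \citet{hk}, on the use of random prices to create attachment. No result from these papers is assumed below.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:pricing} solves the pricing problem, Section~\ref{sec:commit} turns to commitment, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

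\section{Model}\label{sec:model}

\subsection{The Game}

A seller (he) with no costs offers one unit to a consumer (she). Her valuation $\omega$ is $H$ with probability $q\in(0,1)$ and $L$ otherwise, where $H>L>0$. Write $\mu=qH+(1-q)L$. Play proceeds as follows.
\begin{enumerate}
\item The seller commits to an advance price $p_1\ge0$ and a spot price $p_2\ge0$.
\item At stage $T_1$, not knowing $\omega$, the consumer pre-purchases at $p_1$ or waits.
\item If she waits, she learns $\omega$ and, at stage $T_2$, buys at $p_2$ or rejects the offer.
\end{enumerate}
The seller maximizes expected revenue.

\subsection{The Consumer's Preference}

An outcome $k=(k^V,k^M)$ records consumption value and money. It is $(\omega,-p)$ after a purchase at price $p$, and $(0,0)$ without a purchase. Let $y^+=\max\{y,0\}$. The utility of a lottery $F$ over outcomes against a reference lottery $G$ is
\begin{equation}\label{eq:U}
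U(F|G)=\mathbb{E}[k^V+k^M]-\lambda^V\,\mathbb{E}\big[(r^V-k^V)^+\big]-\lambda^M\,\mathbb{E}\big[(r^M-k^M)^+\big],
\end{equation}
where $k\sim F$ and $r\sim G$ are independent and $\lambda^V,\lambda^M\ge0$. I call the three expectations the \emph{material payoff}, the \emph{value loss} and the \emph{monetary loss}.

\begin{assumption}\label{as:recent}
At each stage, the reference is the lottery that the consumer's plan induces, given what she knows at that stage.
\end{assumption}

\subsection{Solution Concept}

Fix a decision node and the consumer's behavior at later nodes. Let $P$ be the lottery that results from purchasing now, and $W$ the lottery that results from not doing so. A \emph{plan} at this node is a purchase probability $x\in[0,1]$. It induces the reference $R_x=xP+(1-x)W$.

\begin{defn}\label{def:ppe}
A plan $x$ is \textbf{credible} if every action it uses with positive probability maximizes $U(\cdot|R_x)$ over $\{P,W\}$. In a \textbf{preferred personal equilibrium} (PPE), the consumer follows at each node a credible plan with the highest value $U(R_x|R_x)$, taking her later behavior as given.
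\end{defn}

This is Lin's Definition 2, written node by node. As in his paper, the consumer follows a PPE and resolves ties in favor of purchasing.\footnote{Such a plan exists at every node. The gain $U(P|R_x)-U(W|R_x)$ is continuous in $x$. If neither $0$ nor $1$ is credible, it changes sign, and a zero of it is a credible plan. The credible plans thus form a nonempty compact set, on which the value is continuous.}

\section{Purchase Decisions and Optimal Prices}\label{sec:pricing}

\subsection{Choosing between Two Lotteries}

At any decision node, define
\begin{align*}
a&=U(P|P)-U(W|P),\\
b&=U(P|P)-U(W|W),\\
c&=U(P|W)-U(W|W).
\end{align*}
Here $a$ is the gain from purchasing when the consumer expects to purchase, $c$ is that gain when she does not, and $b$ compares the two pure plans.

\begin{lemma}\label{lem:binary}
\begin{enumerate}[label=(\roman*)]
\item If $c<0$ and $\min\{a,b\}<0$, the consumer purchases with probability zero.
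\item If $c\le\min\{a,b\}$, she purchases with probability one when $\min\{a,b\}\ge0$, and with probability zero otherwise.
\end{enumerate}
\end{lemma}

The spot market is a first application.

\begin{lemma}\label{lem:spot}
At $T_2$, the consumer buys if $p_2\le\omega$ and rejects otherwise.
\end{lemma}

\subsection{The Advance-purchase Stage}

The prices of interest are $p_1\ge\mu$ and $L<p_2\le H$. By Lemma~\ref{lem:spot}, the two lotteries at $T_1$ are then
\begin{equation}\label{eq:lotteries}
P=\begin{cases}(H,-p_1)&\text{with prob. }q,\\(L,-p_1)&\text{with prob. }1-q,\end{cases}
\qquad
W=\begin{cases}(H,-p_2)&\text{with prob. }q,\\(\ell,-\ell)&\text{with prob. }1-q,\end{cases}
\end{equation}
with $\ell=0$. I keep the symbol $\ell$ because Section~\ref{sec:commit} uses the same lotteries with $\ell=L$. Table~\ref{tab:U} lists the terms of \eqref{eq:U}.

\begin{table}[H]
\centering
\begin{tabular}{lccc}
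\toprule
 & Material payoff & Value loss & Monetary loss\\
\midrule
$U(P|P)$ & $\mu-p_1$ & $q(1-q)(H-L)$ & $0$\\
$U(P|W)$ & $\mu-p_1$ & $q(1-q)(H-L)$ & $q(p_1-p_2)^++(1-q)(p_1-\ell)$\\
$U(W|P)$ & $q(H-p_2)$ & $(1-q)(\mu-\ell)$ & $q(p_2-p_1)^+$\\
$U(W|W)$ & $q(H-p_2)$ & $q(1-q)(H-\ell)$ & $q(1-q)(p_2-\ell)$\\
\bottomrule
\end{tabular}
\caption{The four utilities for $p_1\ge\mu$, $L<p_2\le H$ and $\ell\in\{0,L\}$}
\label{tab:U}
\end{table}

Let $m=qp_2+(1-q)L-p_1$ be the material gain from pre-purchasing. Subtracting rows gives
\begin{align}
a&=m+(1-q)\lambda^V(L-\ell)+q\lambda^M(p_2-p_1)^+,\label{eq:a}\\
b&=m+q(1-q)\lambda^V(L-\ell)+q(1-q)\lambda^M(p_2-\ell).\label{eq:b}
\end{align}

\begin{lemma}\label{lem:key}
Let $p_1\ge\mu$, $L<p_2\le H$ and $\ell\in\{0,L\}$. For the lotteries \eqref{eq:lotteries}, $c\le\min\{a,b\}$. Hence the consumer pre-purchases if $\min\{a,b\}\ge0$ and waits otherwise.
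\end{lemma}

To state the optimal prices, put
\[
K=\mu+(1-q)\lambda^VL,\qquad
A=\frac{K+q\lambda^MH}{1+q\lambda^M},\qquad
B=\mu+q(1-q)(\lambda^VL+\lambda^MH).
\]
The advance price stated in Lin's Proposition 2 is $\min\{A,B\}$.

\begin{proposition}\label{prop:main}
In the model of Section~\ref{sec:model}, let $p_1^\ast=\min\{\max\{A,K\},B\}$.
\begin{enumerate}[label=(\roman*)]
\item The pair $(p_1^\ast,H)$ is optimal. The consumer pre-purchases, and the profit is $p_1^\ast$.
\item If $\lambda^V>0$ or $\lambda^M>0$, then $p_1^\ast>\mu$ and no other pair is optimal.
\item If $(1+\lambda^V)L\le H$, or $\lambda^M=0$, or $B\le A$, then $p_1^\ast=\min\{A,B\}$. In all other cases, $p_1^\ast=\min\{K,B\}>\min\{A,B\}$.
\end{enumerate}
\end{proposition}

\paragraph{Why is the term $K$ needed?}
A consumer who expects to pay $p_1$ and waits instead risks the monetary loss $(H-p_1)^+$. The price $A$ solves $a=0$ when this loss is replaced by $H-p_1$, which is legitimate for $p_1\le H$. For higher $p_1$ the loss is zero, and the solution is $K$. Lin's analysis of demand contains both branches, but his final maximization uses only the first.

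For example, take $q=1/2$, $H=4$, $L=3$ and $\lambda^V=\lambda^M=1$. Then $A=14/3$, $K=5$ and $B=21/4$. At $(p_1,p_2)=(5,4)$,
\[
U(P|P)=U(W|P)=-\tfrac74,\qquad U(W|W)=-2,\qquad U(P|W)=-\tfrac{19}{4}.
\]
The consumer pre-purchases, and the seller earns $5>14/3=\min\{A,B\}$. The gap does not come from tie-breaking, since $a$ and $b$ are strictly positive for every $p_1\in(14/3,5)$.

\section{Commitment vs a Flexible Spot Price}\label{sec:commit}

Following Lin, suppose now that the seller may announce $p_1$ alone.

\begin{assumption}\label{as:learn}
A seller who has not committed observes $\omega$ after $T_1$ and then sets the spot price. The consumer sees this price before forming her plan at $T_2$.
\end{assumption}

By Lemma~\ref{lem:spot}, such a seller charges $\omega$. Waiting then yields $(\omega,-\omega)$, which is the lottery $W$ in \eqref{eq:lotteries} with $p_2=H$ and $\ell=L$.

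\begin{proposition}\label{prop:commit}
Under Assumption~\ref{as:learn}, the maximal profit without commitment is
\[
\pi=\frac{\mu+q\lambda^MH}{1+q\lambda^M}.
\]
The seller strictly prefers to commit if $\lambda^V>0$, and is indifferent if $\lambda^V=0$.
\end{proposition}

Lin's explanation can be read from \eqref{eq:a} and \eqref{eq:b}. The coefficient $\lambda^V$ enters only through $L-\ell$, the consumption that waiting forgoes in the low state. A flexible seller serves both states, so this term disappears.

\section{Concluding Remarks}\label{sec:conclusion}

In general, a plan can be chosen in a PPE either because it beats the alternative or because the alternative is not credible. Keeping track of the second possibility is what usually makes the analysis long. In Lin's game, the inequality $c\le\min\{a,b\}$ removes that possibility for pre-purchasing at the relevant prices: whenever the plan to pre-purchase is not credible or is worse than the plan to wait, waiting is credible. The seller is left with two monotone constraints, with or without commitment.

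\clearpage
\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:binary}]
Since $U$ is linear in the reference,
\begin{align}
U(P|R_x)-U(W|R_x)&=xa+(1-x)c,\label{eq:gain}\\
U(P|R_x)-U(W|W)&=xb+(1-x)c.\label{eq:value}
\end{align}
Under a credible plan $x>0$, every action used yields $U(P|R_x)$. So \eqref{eq:value} is the amount by which the value of such a plan exceeds that of the plan $0$.

(i) The plan $0$ is credible because $c<0$. If $a<0$, then \eqref{eq:gain} is negative, so no other plan is credible. If $b<0$, then \eqref{eq:value} is negative, so every other credible plan is strictly worse.

(ii) If $\min\{a,b\}<0$, part (i) applies. Otherwise the plan $1$ is credible, because $a\ge0$. It is at least as good as the plan $0$, because $b\ge0$. It is at least as good as any other credible plan, by \eqref{eq:value} and $c\le b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spot}]
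Here $P=(\omega,-p_2)$ and $W=(0,0)$ with certainty. Thus $b=\omega-p_2$, $a=b+\lambda^V\omega$ and $c=b-\lambda^Mp_2$. So $c\le b\le a$, and Lemma~\ref{lem:binary}(ii) applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
From $p_1\ge\mu\ge qp_2+(1-q)\ell$ we get $p_1-\ell\ge q(p_2-\ell)$. The monetary loss in the second row of Table~\ref{tab:U} is therefore at least that in the fourth. Hence
\[
c\le m+q(1-q)\lambda^V(L-\ell)\le\min\{a,b\},
\]
where the last step uses \eqref{eq:a} and \eqref{eq:b}. Now apply Lemma~\ref{lem:binary}(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\phi(p_1,p_2)$ be the smaller of the expressions \eqref{eq:a} and \eqref{eq:b} with $\ell=0$. It is strictly decreasing in $p_1$ and strictly increasing in $p_2$, since both expressions are.

\medskip
\noindent\emph{The profit $p_1^\ast$ is attained.}
At $p_2=H$,
\begin{align*}
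a&=K-p_1+q\lambda^M(H-p_1)^+=\max\{K-p_1,\ (1+q\lambda^M)(A-p_1)\},\\
b&=B-p_1.
\end{align*}
These decreasing functions vanish at $\max\{A,K\}$ and at $B$, respectively, so $\phi(p_1^\ast,H)=0$. The number $A$ is a weighted average of $K\ge\mu$ and $H>\mu$. Thus $A$ and $B$ are both at least $\mu$, and both exceed $\mu$ if $\lambda^V>0$ or $\lambda^M>0$. The same is then true of $p_1^\ast$. By Lemma~\ref{lem:key}, the consumer pre-purchases at $(p_1^\ast,H)$.

\medskip
\noindent\emph{No offer does better.}
Let $(p_1,p_2)$ earn more than $\mu$. By Lemma~\ref{lem:spot}, a consumer who waits pays at most $\mu$ on average. So $p_1>\mu$, and she pre-purchases with positive probability. By Lemma~\ref{lem:binary}(i), $b$ and $c$ at $T_1$ cannot both be negative. This excludes two ranges of spot prices.
\begin{itemize}
\item If $p_2\le L$, then $P$ and $W$ give the same consumption, each at a sure price. All four value losses coincide, and neither pure plan has a monetary loss against itself. So $c\le b=p_2-p_1<0$.
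\item If $p_2>H$, then $U(W|W)=0$, while $U(P|G)\le\mu-p_1<0$ for every $G$. So $b,c<0$.
\end{itemize}
Hence $L<p_2\le H$. By Lemma~\ref{lem:key}, the profit is $p_1$ and
\[
\phi(p_1,H)\ge\phi(p_1,p_2)\ge0=\phi(p_1^\ast,H).
\]
Therefore $p_1\le p_1^\ast$, with equality only if $p_2=H$. This proves (i) and (ii).

\medskip
\noindent\emph{Comparison of the formulas.}
The price $p_1^\ast$ differs from $\min\{A,B\}$ exactly when $K>A$ and $B>A$, and it then equals $\min\{K,B\}>A$. Part (iii) follows because
\[
K-A=\frac{q(1-q)\lambda^M}{1+q\lambda^M}\,\big[(1+\lambda^V)L-H\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:commit}]
Let $p_1\ge\mu$. With $p_2=H$ and $\ell=L$, equations \eqref{eq:a} and \eqref{eq:b} give
\[
a=\mu-p_1+q\lambda^M(H-p_1)^+\le\mu-p_1+q\lambda^M(H-\mu)=b.
\]
The function $a$ is strictly decreasing in $p_1$ and vanishes at $\pi\in[\mu,H)$. By Lemma~\ref{lem:key}, the consumer pre-purchases if $\mu\le p_1\le\pi$ and waits if $p_1>\pi$. Waiting earns the seller $\mu$, and an advance price below $\mu$ earns him at most $\mu$. The maximal profit is therefore $\pi$.

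Finally, $\pi\le A$ because $\mu\le K$, and
\[
\pi\le\mu+q\lambda^M(H-\mu)\le\mu+q(1-q)\lambda^MH\le B.
\]
If $\lambda^V>0$, then $\pi<A$ and $\pi<B$, so $\pi<p_1^\ast$. If $\lambda^V=0$, then $K=\mu\le A=\pi\le B$, so $p_1^\ast=\pi$.
\end{proof}

\end{document}
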